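\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\Lap}{\mathcal L}
\newcommand{\U}{\mathcal U}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\sinc}{sinc}

\title{The Exact Order of the Maximal Marginal Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Nystr\"om method with uniform sampling depend on the maximal
marginal degrees of freedom. This paper determines that quantity up to constant
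factors for every radial kernel with a nonincreasing spectral density, both on
polytopes and on smooth domains. No smoothness of the kernel is assumed, and
the constants depend neither on the kernel nor on the regularization parameter.

On the cube the answer is a sum of three explicit terms. For mixtures of
Gaussian kernels we find the leading constant whenever one term dominates. For
infinitely smooth kernels of short range it is the volume of an $\ell^{2/3}$
ball in the positive orthant. The upper bounds come from a weight function
derived from an outer function. The lower bounds come from Jensen's inequality
on complex lines.
\end{abstract}

\section{Introduction}

Kernel ridge regression has good statistical properties, but a direct solution
for $n$ samples takes $\mathcal O(n^3)$ operations. The Nystr\"om method
\cite{WS} reduces this to $\mathcal O(nm^2)$ by working with $m$ centers.
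Bach \cite{Bach} and Rudi et al.\ \cite{RCR} showed that uniformly sampled
centers retain the statistical accuracy once $m$ exceeds, by a logarithmic
factor, the \emph{maximal marginal degrees of freedom}. In the population
setting these are
\begin{equation}
\N_\infty(\lambda)\coloneqq\sup_{x\in\X}\N_x(\lambda),\qquad
\N_x(\lambda)\coloneqq\langle k_x,(\lambda+L_k)^{-1}k_x\rangle_k,
\end{equation}
where $k_x=k(\cdot,x)$ and $L_k$ is the integral operator of the kernel $k$.

The closest earlier result is due to Dommel \cite[Theorem 3.2]{Dommel}. For
$k(x,y)=\phi(|x-y|^2/d)$ on $[0,1]^d$ he obtained
\begin{equation}\label{eq:old}
\N_\infty(\lambda)\le C\lambda^{-\frac{2d}{s-d-1/2}}
\qquad\text{and}\qquad
\N_\infty(\lambda)\le C\ln(1/\lambda)^{2d}
\end{equation}
for $\phi$ of smoothness $s>3d$ and for analytic $\phi$, respectively. His
constants depend on $\phi$, there are no lower bounds, and domains other than
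boxes are left open. Dommel and Pichler \cite{DP} reach the same power of the
logarithm for the Gaussian kernel. For a Gaussian with shrinking bandwidth
$\sigma$, the pointwise variance estimate of Hou and Li \cite{HL} carries the
factor $\sigma^{-d}(\ln n)^{2d}$. For Sobolev kernels of order $\tau$ the rate
$\lambda^{-d/(2\tau)}$ is known (see, e.g., \cite{TZ}). Pauwels et al.\
\cite{PBV} give exact asymptotics for such kernels at interior points and pose
the boundary as an open problem.

This paper gives a two-sided formula for $\N_\infty(\lambda)$ that covers all
these regimes and those between them. For smooth kernels the supremum is
governed by the boundary. The main quantity is the integral of
$\ln(1+g/\lambda)$ along a ray, where $g$ is the spectral density. In dimension
one this is the causal filtering error of Yovits and Jackson \cite{YJ} (see
also \cite{MZ}). We show that its $d$th power governs a corner in dimension
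$d$, we identify the correction caused by the bounded domain, and we compute
leading constants. For example, a Gaussian kernel on the cube with
$\lambda=1/n$ and $\sigma=n^{-\beta}$, $0<\beta<1/d$, has $\N_\infty$
asymptotic to an explicit multiple of $\sigma^{-d}(\ln n)^{3d/2}$.

Several ingredients are borrowed. The variational approach and the Legendre
weights come from \cite{Dommel,DP}. Outer functions are the classical tool of
causal filtering, and our cutoff is the iterated convolution associated with
Ehrenpreis. We combine univariate weights as Smolyak did for quadrature
\cite{Smolyak}, and we use Strichartz's moment argument for local support
theorems \cite{Strichartz}. The exponents $2d$ and $d+1$ below are familiar from
polynomial Christoffel functions \cite{DitzianPrymak}. A change of regime at
exponential spectral decay appears in Widom's eigenvalue asymptotics
\cite{Widom}.

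\paragraph{Outline of the paper.}
Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} states the theorems
and evaluates them for common kernels. Section~\ref{sec:4} lists what remains
open, and Section~\ref{sec:5} contains the proofs.

\section{Preliminaries and notation}\label{sec:2}

The design space $\X\subset\R^d$ is compact and satisfies the interior cone
condition: every point is the vertex of a cone in $\X$ of fixed height and
opening angle. Closures of bounded Lipschitz domains qualify. We call $x\in\X$ a
\emph{corner} if there are a unit vector $\theta_0$ and $\gamma>0$ with
\begin{equation}\label{eq:corner}
y\cdot\theta_0\ge\gamma|y|\qquad\text{for all }y\in\X-x .
\end{equation}
Every polytope has a corner. We call $\X$ \emph{smooth} if it is a union of
closed balls of one fixed positive radius. This holds if the boundary is $C^2$.

The design measure $P$ has a density $p$ with
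$0<p_{\min}\le p\le p_{\max}<\infty$. Unless stated otherwise, the positive
constants $c$, $C$ and those in $\asymp$ depend only on $\X$, $p_{\min}$ and
$p_{\max}$. We write $\|\cdot\|_k$ for the norm of the reproducing kernel
Hilbert space and $L_kw=\int w(x)k_x\,P(dx)$. It is shown in
\cite[Section 5.5]{Dommel} that
\begin{equation}\label{eq:var0}
\N_x(\lambda)=\min_{w\in L^2(P)}\|w\|_{L^2(P)}^2+\lambda^{-1}\|L_kw-k_x\|_k^2 .
\end{equation}

The Laplace transform is $\Lap W(z)=\int e^{-z\cdot y}W(y)\,dy$. We put
$\|F\|^2=(2\pi)^{-d}\int|F(i\xi)|^2d\xi$, so that $\|\Lap W\|=\|W\|_2$. By the
Paley--Wiener theorem, $\Lap$ maps $L^2(\R_+)$ onto the Hardy space
$\mathbb H^2$ of the right half-plane. Let $\Pi_t(r)=t/(\pi(t^2+r^2))$ be the
Poisson kernel. A bounded holomorphic function $f$ on the half-plane satisfies
(cf.\ \cite[Chapters I and II]{Garnett})
\begin{equation}\label{eq:jensen}
f(t)=\int_\R\Pi_t(r)f(ir)\,dr,\qquad
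\ln|f(t)|\le\int_\R\Pi_t(r)\ln|f(ir)|\,dr,\qquad t>0.
\end{equation}
Finally, $\U$ denotes the Hankel transform with kernel
$\prod_iJ_0(2\sqrt{s_iy_i})$. It is unitary on $L^2(\R_+^d)$, and
$\int_0^\infty e^{-zy}J_0(2\sqrt{sy})\,dy=z^{-1}e^{-s/z}$ gives
\begin{equation}\label{eq:hankel}
\Lap(\U V)(z)=(z_1\cdots z_d)^{-1}\Lap V(1/z_1,\dots,1/z_d).
\end{equation}
In particular, the functions $E_s(z)\coloneqq e^{-s/z}$ satisfy
$E_s-E_{s'}=\Lap\,\U\mathbf 1_{[s,s']}$ for $0\le s<s'$.

\section{Main results}\label{sec:3}

We work with the following conditions. The second is needed for one leading
constant only.

\begin{assumption}\label{A1}
$k(x,y)=(2\pi)^{-d}\int_{\R^d}e^{i\xi\cdot(x-y)}g(|\xi|)\,d\xi$, where
$g\colon(0,\infty)\to[0,\infty)$ is nonincreasing and $g(|\cdot|)$ is
integrable. Moreover, $0<\lambda\le k(0,0)$.
\end{assumption}

\begin{assumption}\label{A2}
The function $u\mapsto g(\sqrt u)$ is positive and log-convex.
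\end{assumption}

The conditions on $g$ hold for every mixture
$k(x,y)=\int_{(0,\infty)}e^{-\tau|x-y|^2}\mu(d\tau)$ with a finite measure
$\mu\neq0$. This includes the Gaussian, Mat\'ern, inverse multiquadric and
powered exponential kernels with any bandwidth.

Put $G=g/\lambda$, $S=G/(1+G)$ and $\Lambda=\frac12\ln(1+G)$, and define
\begin{gather*}
D\coloneqq\int_{\R^d}S(|\xi|)\frac{d\xi}{(2\pi)^d},\qquad
H\coloneqq\int_{\R^d}\ln\bigl(1+G(|\xi|)\bigr)\frac{d\xi}{(2\pi)^d},\qquad
I\coloneqq\frac1\pi\int_0^\infty\ln\bigl(1+G(r)\bigr)\,dr,\\
M\coloneqq\inf\bigl\{t\ge1:\ \Lambda(r)\le t\ln(et/r)\text{ for all }0<r\le t\bigr\}.
\end{gather*}
These numbers are finite because $g(|\cdot|)$ is integrable and $r^dg(r)$ is
bounded. Informally, $D$, $H$ and $I^d$ describe an interior point, a flat
boundary and a corner. The number $M$ is the polynomial degree which the kernel
resolves on a domain of unit size.

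\begin{thm}[Order of $\N_\infty(\lambda)$]\label{thm:order}
Under Assumption~\ref{A1},
\begin{equation}\label{eq:main}
c\,\bigl(H+M^{d+1}\bigr)\le\N_\infty(\lambda)\le C\,\bigl(D+I^d+M^{2d}\bigr).
\end{equation}
Both sides are attained:
\begin{enumerate}
\item if $\X$ has a corner, then $\N_\infty(\lambda)\asymp D+I^d+M^{2d}$;
\item if $\X$ is smooth, then $\N_\infty(\lambda)\asymp H+M^{d+1}$.
\end{enumerate}
The constants do not depend on $k$ or $\lambda$.
\end{thm}

The leading constants on the cube are the volumes
\[
v_q\coloneqq\operatorname{vol}\Bigl\{s\in\R_+^d:\sum_is_i^q<1\Bigr\},\qquad
v_{2/3}=\frac{\Gamma(5/2)^d}{\Gamma(1+3d/2)},\qquad v_{1/2}=\frac{2^d}{(2d)!}.
\]

\begin{thm}[Leading constants]\label{thm:const}
Let $\X=[0,1]^d$, let $p$ be continuous, and let $p_*$ be the smallest value of
$p$ at a vertex. Consider any sequence of pairs $(k,\lambda)$ satisfying
Assumption~\ref{A1}.
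\begin{enumerate}
\item If $D+M^{2d}=o(I^d)$ and Assumption~\ref{A2} holds, then
$\N_\infty(\lambda)\sim v_{2/3}\,I^d/p_*$.
\item If $1+D+I^d=o(M^{2d})$, then $\N_\infty(\lambda)\sim v_{1/2}\,M^{2d}/p_*$.
\item If $I^d+M^{2d}=o(D)$, then $\N_\infty(\lambda)\sim D$.
\end{enumerate}
\end{thm}

We next evaluate these formulas. In the following two propositions the implied
constants may depend on the kernel.

\begin{prop}[Common kernels]\label{prop:ex}
Let $L=\ln(1/\lambda)$ and $\lambda\to0$.
\begin{enumerate}
\item For a fixed kernel, $\N_\infty(\lambda)$ has the following exact order.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
 & \X\text{ has a corner} & \X\text{ is smooth}\\\hline
\text{Mat\'ern with parameter }\nu & \lambda^{-d/(2\nu+d)} & \lambda^{-d/(2\nu+d)}\\
g(r)=\exp(-r^\alpha),\ 0<\alpha<1 & L^{d+d/\alpha} & L^{1+d/\alpha}\\
\text{inverse multiquadric} & L^{2d} & L^{d+1}\\
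\text{Gaussian} & (L/\ln L)^{2d} & (L/\ln L)^{d+1}
\end{array}
\]
\item Fix a kernel as in Assumption~\ref{A1}. On a domain with a corner,
$\N_\infty(\lambda)=\mathcal O(L^{2d})$ holds if and only if $g$ decays
exponentially. In that case $\N_\infty(\lambda)=\mathcal O(L^{d+1})$ on smooth
domains.
\item In the setting of Theorem~\ref{thm:const}, the density
$g(r)=\exp(-r^\alpha)$ with $0<\alpha<1$ gives
\[
\N_\infty(\lambda)\sim\frac{v_{2/3}}{p_*}
\Bigl(\frac{\alpha\,L^{1+1/\alpha}}{\pi(1+\alpha)}\Bigr)^d .
\]
For $k(x,y)=\exp(-|x-y|^2/\sigma^2)$ with $\sigma=\sigma(\lambda)\le1$ and
$\ell\coloneqq\ln\bigl((\pi\sigma^2)^{d/2}/\lambda\bigr)\to\infty$,
\[
\N_\infty(\lambda)\sim
\begin{dcases}
\frac{v_{2/3}}{p_*}\Bigl(\frac{4\,\ell^{3/2}}{3\pi\sigma}\Bigr)^d
 &\text{if }\sigma^2\ell\to0,\\
\frac{v_{1/2}}{p_*}\Bigl(\frac{\ell}{\ln(\sigma^2\ell)}\Bigr)^{2d}
 &\text{if }\sigma^2\ell\to\infty.
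\end{dcases}
\]
\end{enumerate}
\end{prop}

The Mat\'ern row recovers the known Sobolev rate. Exponential decay of $g$ makes
$\phi$ analytic near $[0,1]$. So by (ii), within our class, analyticity is
necessary for the second bound in \eqref{eq:old}.

The first bound in \eqref{eq:old} can be made sharp without any spectral
assumption, by the standard device of local polynomial reproduction. The
hypothesis below follows from the weighted variation condition in
\cite[Assumption 1]{Dommel}.

\begin{prop}[Finite smoothness]\label{prop:finite}
Let $k(x,y)=\phi(|x-y|^2/d)$ be positive definite on $\X=[0,1]^d$ and let
$s\ge1$ be an integer. Suppose that $\phi^{(s-1)}$ is absolutely continuous and
that $\phi^{(s)}$ has bounded variation with
$\int_{(0,1]}t^{-1/4}|d\phi^{(s)}(t)|<\infty$. Then
\[
\N_\infty(\lambda)=\mathcal O\bigl(\lambda^{-\frac{d}{2s+d+1/2}}\bigr).
\]
No smaller exponent is valid for all such kernels, nor for all those admitted in
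\cite{Dommel}.
\end{prop}

\begin{rem}[Nystr\"om method]
Under its assumptions, \cite[Theorem 1]{RCR} gives the rate of kernel ridge
regression with probability $1-\delta$ if
$m\ge(67\vee5\N_\infty(\lambda))\ln\bigl(12k(0,0)/(\lambda\delta)\bigr)$ centers
are sampled uniformly. Theorem~\ref{thm:order} determines the order of this
threshold. For an exponentially decaying $g$ on a smooth domain and fixed
$\delta$, it is $\mathcal O(L^{d+2})$. Our lower bounds concern this sufficient
condition. They do not assert that fewer centers must fail.
\end{rem}

\section{Summary and future research}\label{sec:4}

For a nonincreasing spectral density, the order of $\N_\infty(\lambda)$ on
polytopes and on smooth domains can be read off from $g/\lambda$, uniformly in
the kernel. On the cube we have also found the leading constant when one of the
three terms dominates, under log-convexity in the case of $I^d$.

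We do not determine that constant when two terms are comparable, as happens for
a fixed Mat\'ern or inverse multiquadric kernel, nor on smooth domains. For
domains that are not smooth and have no corner we prove only \eqref{eq:main}.
It would also be of interest to know whether $v_{2/3}$ remains correct without
Assumption~\ref{A2}, which the proof uses only for the upper bound.

\section{Proofs}\label{sec:5}

We first construct univariate weights and combine them to upper bounds. We then
prove the lower bounds and finally identify the leading constants. The argument
$\lambda$ is omitted.

Substitute $W(y)=(wp)(x+y)$ in \eqref{eq:var0}. Under Assumption~\ref{A1} this
gives
\begin{equation}\label{eq:var}
\N_x=\min_{W}\int\frac{W(y)^2}{p(x+y)}\,dy+\Err(F),\qquad
\Err(F)\coloneqq\int|F(i\xi)|^2G(|\xi|)\frac{d\xi}{(2\pi)^d},
\end{equation}
where $W$ ranges over the real functions in $L^2(\X-x)$. We call
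$F\coloneqq1-\Lap W$ the \emph{residual} of the weight $W$.

Four elementary facts will be used. First, $\N_x\ge k(0,0)/(\lambda+\|L_k\|)\ge
\frac12$. Second,
\begin{equation}\label{eq:errD}
|F(i\xi)|\le Ce^{-\Lambda(|\xi|)}\ \text{a.e.}\quad\Longrightarrow\quad
\Err(F)\le C^2D .
\end{equation}
Third, $\Lambda$ is nonincreasing and $t\ln(et/r)$ increases in $t\ge r$, so
\begin{equation}\label{eq:M}
\Lambda(r)\le t\ln(et/r)\qquad\text{whenever }t\ge M\text{ and }0<r\le t .
\end{equation}
Fourth, $\Lambda\le G\le e^{2\Lambda(t)}S$ on $[t,\infty)$, so
\begin{equation}\label{eq:tail}
\int_t^\infty\Lambda(r)\,dr\le Ce^{2\Lambda(t)}\,t^{1-d}D .
\end{equation}

\subsection{The weight function}

The next lemma produces a one-sided, compactly supported weight whose residual
is as small as a prescribed profile demands.

\begin{lem}\label{lem:filter}
Let $n\ge1$ be an integer and $0<h\le1$. Let $\Psi\colon(0,\infty)\to[0,\infty)$
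be nonincreasing and integrable with $\Psi(r)\le n\ln(en/r)$ for $r\le n$, and
put $a=\frac2\pi\int_0^\infty\Psi$. There is a real $w\in L^2[0,h]$ with
residual $B=1-\Lap w$ such that
\begin{equation}\label{eq:filter}
|B(ir)|\le10\,e^{-\Psi(|r|)}\quad(r\ne0),\qquad \|w\|_2^2\le C(a+n^2/h),
\end{equation}
where $C$ is absolute. Suppose further that, along a sequence with $h$ fixed,
$n^2=o(a)$ and $\int_{\varepsilon a}^\infty\Psi=o(a)$ for every $\varepsilon>0$.
Then $\|B(a\,\cdot)-E_1\|\to0$.
\end{lem}

\begin{proof}
\emph{The cutoff.} Put $b=6\sqrt3\,n/h$ and
$\omega_\zeta=(1+\zeta^2/b^2)^{n/2}$. Let $\varrho(\zeta)$ be the probability
density proportional to $(\sinc u)^{6n}$, where $u=h\zeta/(6n)$ and
$\sinc u=\sin u/u$. Its characteristic function $\chi$ is a multiple of the
$6n$-fold convolution of $\mathbf 1_{[-h/6n,\,h/6n]}$, so it vanishes outside
$[-h,h]$. We have $\zeta^2/b^2=u^2/3$, $\sinc^2u\le(1+u^2/3)^{-1}$ and
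$(\sinc u)^{6n}\ge(1-nu^2)_+$. Hence
\begin{equation}\label{eq:moment}
\int\omega_\zeta^4\,\varrho(\zeta)\,d\zeta
\le\frac{\int(1+nu^2/3)^{-1}du}{\int(1-nu^2)_+\,du}=\frac{3\sqrt3\,\pi}4<5 .
\end{equation}

\emph{The outer function.} Put $\tilde\Psi(r)=\Psi(\max\{|r|-b,n\})$ and
$\tilde a=\frac1\pi\int_\R\tilde\Psi$. Since $\Psi(n)\le n$ and
$\int_0^n\Psi\le2n^2$, we have $|\tilde a-a|\le Cn^2/h$. Define
\[
O(z)=\exp\Bigl(-\frac1\pi\int_\R\frac{\tilde\Psi(r)}{z-ir}\,dr\Bigr),
\qquad\operatorname{Re}z>0 .
\]
The integral lies in $\mathbb H^2$ and has nonnegative real part. Thus $|O|\le1$
and $1-O=\Lap w_0$ with $w_0\in L^2(\R_+)$. Also
$|O(ir)|=e^{-\tilde\Psi(r)}$ almost everywhere. From
$|1-O|^2\le2\operatorname{Re}(1-O)$, \eqref{eq:jensen} and monotone convergence,
\begin{equation}\label{eq:outer}
\|w_0\|_2^2\le\frac1\pi\int_\R\operatorname{Re}\bigl(1-O(ir)\bigr)dr
=\lim_{t\to\infty}t\bigl(1-O(t)\bigr)=\tilde a .
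\end{equation}

\emph{The weight.} Let $R_\zeta(z)=\bigl(z/(z+b-i\zeta)\bigr)^n$. The
Cauchy--Schwarz inequality gives $r^2\le(1+\zeta^2/b^2)(b^2+(r-\zeta)^2)$, so
$|R_\zeta|\le\omega_\zeta$ on the closed right half-plane. The inequality
$|1-v^n|\le n\max\{1,|v|\}^{n-1}|1-v|$ then yields
\[
|1-R_\zeta(ir)|\le\omega_\zeta\min\Bigl\{2,\frac{nb\,\omega_\zeta}{|r-\zeta|}\Bigr\},
\qquad\text{and so}\qquad\|1-R_\zeta\|^2\le2nb\,\omega_\zeta^3 .
\]
Now set
\[
B(z)=\int_\R O(z-i\zeta)\,R_\zeta(z)\,\varrho(\zeta)\,d\zeta .
\]
Then
\begin{equation}\label{eq:split}
1-B=\Lap(\chi w_0)+\int O(\cdot-i\zeta)\,(1-R_\zeta)\,\varrho(\zeta)\,d\zeta ,
\end{equation}
and by \eqref{eq:moment} the last term has $\mathbb H^2$ norm at most
$5\sqrt{2nb}$. With \eqref{eq:outer}, this shows $1-B=\Lap w$ with
$\|w\|_2^2\le C(a+n^2/h)$. The function $w$ is real because $\varrho$ and
$\tilde\Psi$ are even. To locate its support, write $O(z)(z+b)^{-n}=\Lap f(z)$
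with $f\in L^2(\R_+)$. Then $B(z)=z^n\Lap(\chi f)(z)$. So $\delta_0-w$ is the
$n$th distributional derivative of $\chi f$ and is supported in $[0,h]$.

\emph{The residual.} If $0<|r|\le n$, then $b\ge en$ gives
$|B(ir)|\le(|r|/b)^n\le e^{-\Psi(|r|)}$. Let $|r|>n$. For $|\zeta|\le b$ we have
$\tilde\Psi(r-\zeta)\ge\Psi(|r|)$, so these $\zeta$ contribute at most
$5e^{-\Psi(|r|)}$ to $|B(ir)|$. For $|\zeta|>b$ we have
$\omega_\zeta\le2^{-3n/2}\omega_\zeta^4$, so these contribute at most
$5e^{-n}\le5e^{-\Psi(|r|)}$. This proves \eqref{eq:filter}.

\emph{The limit.} Under the additional hypotheses, $b=o(a)$, $\tilde a/a\to1$,
and the measures $\frac1\pi\tilde\Psi(ar)\,dr$ converge weakly to $\delta_0$.
Hence $O(az)\to E_1(z)$ pointwise. By \eqref{eq:outer},
$\limsup\|1-O(a\,\cdot)\|\le1=\|1-E_1\|$. So $1-O(a\,\cdot)$ converges weakly,
and therefore strongly, to $1-E_1$. The factor $\chi$ in \eqref{eq:split} does
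not change this limit, since $|\chi|\le1$ and $|1-\chi(y/a)|\le5|y|b/a\to0$.
After dilation, the last term of \eqref{eq:split} has squared norm at most
$50nb/a\to0$.
\end{proof}

We also need the Legendre weights of \cite{Dommel}, rescaled:
\[
\kappa_{n,h}(y)=\frac1h\sum_{l<n}(2l+1)P_l\Bigl(1-\frac{2y}h\Bigr)\ \text{ on }[0,h],
\qquad
\kappa^\circ_{n,h}(y)=\frac1{2h}\sum_{l<n}(2l+1)P_l(0)P_l\Bigl(\frac yh\Bigr)\ \text{ on }[-h,h].
\]
They are the reproducing kernels at $0$ of the polynomials of degree less than
$n$. Their residuals therefore vanish to order at least $n$ at the origin. Since
$P_l(0)^2\le1/(l+1)$,
\begin{equation}\label{eq:leg}
\|\kappa_{n,h}\|_2^2=n^2/h,\qquad\|\kappa^\circ_{n,h}\|_2^2\le n/h .
\end{equation}
Put $T=n^2/h$. The Mehler--Heine formula $P_l(1-z^2/(2l^2))\to J_0(z)$, which
holds locally uniformly \cite[Theorem 8.1.1]{Szego}, and $|P_l|\le1$ give
$T^{-1}\kappa_{n,h}(y/T)\to\int_0^1J_0(2\sqrt{sy})\,ds=\U\mathbf 1_{[0,1]}(y)$
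pointwise. Both sides have norm one, so the convergence holds in $L^2$. Thus
\begin{equation}\label{eq:MH}
\|1-\Lap\kappa_{n,h}(T\,\cdot)-E_1\|\to0\qquad(n\to\infty).
\end{equation}

\subsection{Multivariate extension}

A tensor product suffices for the general upper bound.

\begin{prop}\label{prop:cone}
For every $x\in\X$ there is a weight $W\in L^2(\X-x)$ with
$\|W\|_2^2\le C(I+M^2)^d$ and $|F(i\xi)|\le Ce^{-\Lambda(|\xi|)}$ almost
everywhere. Hence $\N_x\le C(D+I^d+M^{2d})$.
\end{prop}

\begin{proof}
By the cone condition, $\X-x$ contains a parallelepiped of volume at least $c$
spanned by vectors $u_1,\dots,u_d$ of length at most one. Take $w$ and $B$ from
Lemma~\ref{lem:filter} with $\Psi=\Lambda$, $n=\lceil M\rceil$ and $h=1$. This is
admissible by \eqref{eq:M}, and $a=I$. Define
$W(\sum_jt_ju_j)=|\det(u_1,\dots,u_d)|^{-1}\prod_jw(t_j)$. The norm bound
follows from \eqref{eq:filter}. As $|B|\le10$ on the imaginary axis and
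$|\xi\cdot u_j|\le|\xi|$,
\begin{equation}\label{eq:tensor}
|F(i\xi)|=\Bigl|1-\prod_j\bigl(1-B(i\xi\cdot u_j)\bigr)\Bigr|
\le C\max_j|B(i\xi\cdot u_j)|\le Ce^{-\Lambda(|\xi|)} .
\end{equation}
Now apply \eqref{eq:var} and \eqref{eq:errD}.
\end{proof}

On a smooth domain only the normal direction needs a one-sided weight. We adapt
it to the tangential frequency.

\begin{prop}\label{prop:smooth}
If $\X$ is smooth, then $\N_x\le C(H+M^{d+1})$ for every $x\in\X$.
\end{prop}

\begin{proof}
Note that $D\le H$. For $d=1$ we have $H=I$ and Proposition~\ref{prop:cone}
applies, so let $d\ge2$. If $\X$ is a union of balls of radius $\eta$, then $x$
lies on the boundary of a ball of radius $\eta/2$ in $\X$. After a rotation,
$\X-x\supset\{|y|^2\le\eta y_1\}$. Let $\psi(u)=(2|u|^2/\eta,u)$ for
$u\in\R^{d-1}$. Fix $h=h(\eta,d)\le1$ so small that $|\psi(u)|\le e^{-3}$ and
$(t,0)+\psi(u)\in\X-x$ for all $t\in[0,h]$ and $u\in[-h,h]^{d-1}$.

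Put $r_j=2^j\lceil M\rceil$, $K_j=(\kappa^\circ_{2r_j,h})^{\otimes(d-1)}$,
$\Delta_0=K_0$ and $\Delta_j=K_j-K_{j-1}$. The $K_j$ are reproducing kernels of
nested spaces, so the $\Delta_j$ are orthogonal. By \eqref{eq:leg},
$\|\Delta_j\|_2^2\le Cr_j^{d-1}$. Let $J\ge0$ be the first index with
$\Lambda(r_J)\le1$. Lemma~\ref{lem:filter} gives weights $w_j$ on $[0,h]$ with
residuals $B_j$ for the data
\[
(\Psi,n)=(\Lambda,r_0)\quad(j=0),\qquad
(\Psi,n)=\bigl(\Lambda(\max\{\cdot,r_{j-1}\}),\lceil\Lambda(r_{j-1})\rceil\bigr)
\quad(1\le j\le J).
\]
Set $B_j=1$ for $j>J$ and $W((t,0)+\psi(u))=\sum_{j\le J}w_j(t)\Delta_j(u)$. The
change of variables has Jacobian one.

\emph{Norm.} For $1\le j\le J$ we have $1<\Lambda(r_{j-1})\le r_{j-1}$ by
\eqref{eq:M}. Hence \eqref{eq:filter} gives
$\|w_j\|_2^2\le C\int_{r_j/4}^\infty\Lambda$. Likewise
$\|w_0\|_2^2\le C(r_0^2+\int_{r_0}^\infty\Lambda)$. By orthogonality,
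\[
\|W\|_2^2\le Cr_0^{d+1}+C\sum_{j\ge0}r_j^{d-1}\int_{r_j/4}^\infty\Lambda
\le C(M^{d+1}+H).
\]

\emph{Error.} Let $c_j(\xi)=\int\Delta_j(u)e^{-i\xi\cdot\psi(u)}du$. For $j\ge1$
and $N=r_{j-1}$, the first $N$ terms of the exponential series have degree less
than $2N$ in $u$, so $\Delta_j$ annihilates them. Therefore
\begin{equation}\label{eq:cj}
|c_j(\xi)|\le\|\Delta_j\|_1\frac{(e^{-3}|\xi|)^N}{N!}
\le CN^{d/2}e^{-N}\Bigl(\frac{|\xi|}{eN}\Bigr)^N .
\end{equation}
The same estimate for $K_j-\delta_0$ shows $\sum_{j\ge0}c_j=1$. Consequently
\[
F(i\xi)=B_0(i\xi_1)+\sum_{j\ge1}\bigl(B_j(i\xi_1)-B_0(i\xi_1)\bigr)c_j(\xi).
\]
By \eqref{eq:cj} and \eqref{eq:M} with $t=N$, the terms with $r_{j-1}>|\xi|$
contribute at most $Ce^{-\Lambda(|\xi|)}$ in total. For $j=0$, and for
$r_{j-1}\le|\xi|$, we have $|B_j(i\xi_1)|\le10e^{-\Lambda(|\xi|)}$. This
includes $j>J$, because then $\Lambda(|\xi|)\le1$. Thus
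\[
|F(i\xi)|\le Ce^{-\Lambda(|\xi|)}\Sigma(\xi),\qquad
\Sigma(\xi)\coloneqq1+\sum_{j\ge1:\ r_{j-1}\le|\xi|}|c_j(\xi)| .
\]
Plancherel's identity in $(\xi_2,\dots,\xi_d)$ gives
$\int_{|\xi|\le R}|c_j|^2\le CRr_j^{d-1}$. The triangle inequality and a
geometric sum yield $\int_{|\xi|\le R}\Sigma^2\le CR^d$ for all $R>0$. The
superlevel sets of $S(|\xi|)$ are centered balls, so
$\Err(F)\le C\int\Sigma^2S\le CD$. The claim follows from \eqref{eq:var}.
\end{proof}

For the leading constants we replace the tensor product by a Smolyak sum.

\begin{lem}\label{lem:smolyak}
Fix $q>0$ and an integer $J\ge1$. Put
$A=\{\alpha\in\mathbb N_0^d:\sum_i(\alpha_i/J)^q<1\}$ and
$v_{q,J}=J^{-d}\#A$. Let $w_0=0$. Along a sequence, let
$w_1,\dots,w_J\in L^2[0,h]$ have residuals $B_j$ with
$\|B_j(T\,\cdot)-E_{j/J}\|\to0$, where $T\to\infty$. Define
\[
W(y)=\sum_{\alpha\in A}\prod_{i=1}^d(w_{\alpha_i+1}-w_{\alpha_i})(y_i).
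\]
Then $T^{-d}W(\cdot/T)$ converges in $L^2$ to a function of squared norm
$v_{q,J}$. The residual of $W$ is a fixed linear combination of the products
$\prod_iB_{\beta_i}(z_i)$ with $\beta\in\{0,\dots,J\}^d\setminus A$. Moreover,
$v_{q,J}\to v_q$ as $J\to\infty$.
\end{lem}

\begin{proof}
By \eqref{eq:hankel}, the limit is the image under $\U$ of the indicator of
$\bigcup_{\alpha\in A}J^{-1}(\alpha+[0,1]^d)$. This set has volume $v_{q,J}$,
which tends to $v_q$. With $B_0=1$ and $B_{J+1}\coloneqq0$, the products
$\prod_i(B_{\alpha_i}-B_{\alpha_i+1})(z_i)$ sum to one over $\{0,\dots,J\}^d$.
The residual is therefore their sum over $\alpha\notin A$. Expand each product
and note that $\beta\ge\alpha\notin A$ implies $\beta\notin A$.
\end{proof}

\subsection{Lower bounds}

In this subsection $W$ is the minimizer of \eqref{eq:var} at $x$, and $F$ is its
residual. Put
\begin{equation}\label{eq:Theta}
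\Theta\coloneqq|F|^2G+|1-F|^2=|F|^2(1+G)-1+2\operatorname{Re}(1-F),
\end{equation}
where $F=F(i\xi)$ and $G=G(|\xi|)$. Then $\int\Theta\,d\xi\le C\N_x$. Minimizing
over the value of $F$ shows $\Theta\ge S$, so
\begin{equation}\label{eq:lowD}
D\le C\N_x\qquad\text{for every }x\in\X .
\end{equation}
The next lemma applies one half of the Yovits--Jackson formula on parallel
lines.

\begin{lem}\label{lem:half}
If $\X-x$ lies in a half-space whose boundary contains $0$, then $H\le C\N_x$.
\end{lem}

\begin{proof}
Let the half-space be $\{y_1\ge0\}$, fix $\xi'\in\R^{d-1}$ and put
$f(z)=F(z,i\xi')$. Then $1-f$ is the Laplace transform of a compactly supported
function in $L^2(\R_+)$. So $f$ is bounded on the right half-plane, and
$|1-f(t)|^2=o(1/t)$ as $t\to\infty$. By \eqref{eq:Theta} and $u-1\ge\ln u$, we
have $\Theta\ge2\Lambda+2\ln|f|+2\operatorname{Re}(1-f)$. Integration in $\xi_1$
and \eqref{eq:jensen} give
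\[
\int\Pi_t\,\Theta\,d\xi_1-2\int\Pi_t\,\Lambda\,d\xi_1
\ge2\ln|f(t)|+2\operatorname{Re}\bigl(1-f(t)\bigr)=o(1/t).
\]
Multiply by $\pi t$, let $t\to\infty$, and integrate over $\xi'$.
\end{proof}

At a corner we use lines through the origin instead. For a unit vector $\theta$
let $Z(\theta)=\int_\R\Theta(r\theta)|r|^{d-1}dr$. The integral of $Z$ over the
sphere is at most $C\N_x$.

\begin{lem}\label{lem:slice}
If $\theta\cdot y\ge0$ on $\X-x$, then for all $t>0$
\begin{equation}\label{eq:slice}
|F(t\theta)|\le\bigl(1+CZ(\theta)^{\frac1{2d}}\,t^{-\frac12}\bigr)^d
\exp\Bigl(-2\int_0^\infty\Pi_t(r)\Lambda(r)\,dr\Bigr).
\end{equation}
If $x$ is a corner, then $I^d\le C\N_x$.
\end{lem}

\begin{proof}
By \eqref{eq:Theta} and $|1-F|\le\sqrt\Theta$, we have
$|F|^2(1+G)\le(1+\sqrt\Theta)^2$. Hence
$\ln|F|\le d\ln(1+\Theta^{1/(2d)})-\Lambda$. The function $z\mapsto F(z\theta)$
is bounded on the right half-plane, so \eqref{eq:jensen} applies to it. Then
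\eqref{eq:slice} follows from the concavity of the logarithm and H\"older's
inequality:
\[
\int_\R\Pi_t(r)\Theta(r\theta)^{\frac1{2d}}dr
\le Z(\theta)^{\frac1{2d}}
\Bigl(\int_\R\Pi_t(r)^{\frac{2d}{2d-1}}|r|^{-\frac{d-1}{2d-1}}dr\Bigr)^{\frac{2d-1}{2d}}
=CZ(\theta)^{\frac1{2d}}\,t^{-\frac12}.
\]

Now let \eqref{eq:corner} hold. By averaging, there is a unit vector $\theta$
with $|\theta-\theta_0|\le\gamma/2$ and $Z(\theta)\le C\N_x$. It satisfies
$\theta\cdot y\ge\gamma|y|/2$ on $\X-x$, so
\[
|1-F(t\theta)|^2\le\|W\|_2^2\int e^{-t\gamma|y|}dy\le C\N_x\,t^{-d}.
\]
Choose $t=K\N_x^{1/d}$ with a constant $K\ge1$ so large that
$|F(t\theta)|\ge\frac12$. Since $\Pi_t\ge1/(2\pi t)$ on $[0,t]$,
\eqref{eq:slice} gives $\int_0^t\Lambda\le Ct$. In particular $\Lambda(t)\le C$,
and \eqref{eq:tail} and \eqref{eq:lowD} give $\int_t^\infty\Lambda\le Ct$. Thus
$I\le Ct$.
\end{proof}

When $M$ dominates, the optimal weight must almost reproduce polynomials.

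\begin{lem}\label{lem:poly}
For every $\varepsilon\in(0,1)$ there is $\delta>0$, independent of $k$ and
$\lambda$, with the following property. If $M\ge1/\delta$ and
$\min\{I/M^2,H/M^{d+1}\}\le\delta$, then
\[
Q(x)^2\le(1+\varepsilon)\,\N_x\,\|Q\|_{L^2(P)}^2
\]
for all $x\in\X$ and all real polynomials $Q$ of total degree at most
$(1-\varepsilon)M$.
\end{lem}

\begin{proof}
We use the following fact twice. On a ball of radius at least $c$ inside
$\{|y|\le C\}$, the absolute values of the coefficients of a polynomial of degree
less than $m$ sum to at most $C^m$ times its $L^2$ norm. To see this, expand in
tensor Legendre polynomials on an inscribed cube; their coefficients grow at
most exponentially in the degree.

Let $m=\lceil M\rceil-1$, so that $1\le M/2\le m<M$ for $\delta\le\frac12$. By
the definition of $M$, there is $r=\rho m$ with $0<\rho\le1$ and
$\Lambda(r)>m\ln(e/\rho)$. Then $G\ge\rho^{-2m}$ on $(0,r]$. Also
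$I\ge c\rho m^2$ and $H\ge c\rho^dm^{d+1}$, so $\rho\le C\delta^{1/d}$.

The bound on $G$ and $r\ge\rho$ show that $u\mapsto F(iru)$ has $L^2$ norm at
most $C\sqrt{\N_x}\,\rho^{m-d/2}$ on the unit ball. Let $\mu_\alpha$ be the
moments of $\delta_0-W\,dy$. On the unit ball, $F(iru)$ differs from its Taylor
polynomial $\sum_{|\alpha|<m}\mu_\alpha(-iru)^\alpha/\alpha!$ by at most
$\|W\|_1(Cr)^m/m!\le C^m\sqrt{\N_x}\,\rho^m$. The coefficient bound and
$\alpha!\le m^{|\alpha|}$ give
\[
|\mu_\alpha|\le C^m\sqrt{\N_x}\,\rho^{m-d/2-|\alpha|},\qquad|\alpha|<m .
\]
If $\delta$ is small and $|\alpha|\le(1-\varepsilon)M$, the exponent is at least
$\varepsilon m/2$. Applying the coefficient bound to $Q(x+\cdot)$, we obtain
\[
\Bigl|Q(x)-\int Q(x+y)W(y)\,dy\Bigr|
\le(C\rho^{\varepsilon/2})^m\sqrt{\N_x}\,\|Q\|_{L^2(P)} .
\]
The integral is at most $\sqrt{\N_x}\,\|Q\|_{L^2(P)}$ in absolute value, by the
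Cauchy--Schwarz inequality and \eqref{eq:var}. The claim follows for small
$\delta$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bounds are Propositions~\ref{prop:cone} and~\ref{prop:smooth}. For the
lower bound in (i), let $x$ be a corner, take $\theta_0$ from \eqref{eq:corner}
and put $\beta=d$. Then $D+I^d\le C\N_x$ by \eqref{eq:lowD} and
Lemma~\ref{lem:slice}. For the lower bound in \eqref{eq:main}, let $x$ maximize
$|x|$ over $\X$ and put $\theta_0=-x/|x|$ and $\beta=(d+1)/2$. Then
$H\le C\N_x$ by Lemma~\ref{lem:half}. In both cases it remains to show
$M^{2\beta}\le C\N_x$.

Take $\delta$ from Lemma~\ref{lem:poly} with $\varepsilon=\frac12$. If the
hypothesis of that lemma fails, the claim follows from $\N_x\ge\frac12$ or from
the bounds just stated. Suppose it holds. In the first case $\X-x$ lies in a
cone, and in the second it lies in a ball whose boundary contains $0$. So
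$y\cdot\theta_0\ge0$ on $\X-x$, and the section $\{y\cdot\theta_0=t\}$ has
$(d-1)$-dimensional volume at most $Ct^{\beta-1}$. For odd $j$,
\[
Q_j(t)=\Bigl(\frac{\sin(j\arcsin\sqrt t)}{j\sqrt t}\Bigr)^{2d}
\]
is a polynomial of degree $d(j-1)$ with $Q_j(0)=1$ and
$|Q_j(t)|\le\min\{1,(j^2t)^{-d}\}$ on $[0,1]$. Let $j$ be the largest odd integer
with $d(j-1)\le M/2$, and put
$Q(x+y)=Q_j(y\cdot\theta_0/\operatorname{diam}\X)$. Then $Q(x)=1$ and
\[
\|Q\|_{L^2(P)}^2\le C\int_0^1Q_j(t)^2\,t^{\beta-1}dt\le Cj^{-2\beta}\le CM^{-2\beta}.
\]
Lemma~\ref{lem:poly} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The auxiliary parameters $\eta$, $\varepsilon$, $\delta$ and $J$ are fixed along
the sequence, and constants may depend on them. Let $0<\eta<\frac14$. Call $x$
\emph{near} if it is within $\eta$ of a vertex in the maximum norm, and
\emph{far} otherwise. After reflecting and permuting coordinates, $\X-x$ contains
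$[0,1-\eta]^d$ if $x$ is near, and $[-\eta,\eta]\times[0,\eta]^{d-1}$ if $x$ is
far. Let $p_\eta$ be the minimum of $p$ within $2\eta$ of the vertices, so that
$p_\eta\to p_*$ as $\eta\to0$.

Suppose that $W$ is supported in $[0,1-\eta]^d$, that $T\to\infty$, and that
$T^{-d}W(\cdot/T)$ converges in $L^2$ to a limit of squared norm $v$. Then the
mass of $W^2$ concentrates at the origin, so uniformly over near points
\begin{equation}\label{eq:near}
\int\frac{W(y)^2}{p(x+y)}\,dy\le\bigl(v/p_\eta+o(1)\bigr)T^d .
\end{equation}

\medskip\noindent\emph{Upper bound in (i).}
Here $I\to\infty$ since $M\ge1$. For every $\varepsilon>0$ we have
$S(\varepsilon I)\le C(\varepsilon I)^{-d}D\to0$. So \eqref{eq:tail} gives
\begin{equation}\label{eq:conc}
\int_{\varepsilon I}^\infty\Lambda=o(I).
\end{equation}
Put $\vartheta_j=(j/J)^{1/3}$. For $1\le j\le J$, apply Lemma~\ref{lem:filter}
with
\[
\Psi(r)=\vartheta_j^2\,\Lambda(r/\vartheta_j)\le\Lambda(r),\qquad
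n=\lceil M\rceil,\qquad h=1-\eta .
\]
Then $a=(j/J)I$. By \eqref{eq:conc} and $M^2=o(I)$, the residuals satisfy
$\|B_j(I\,\cdot)-E_{j/J}\|\to0$. Let $W$ be the weight of
Lemma~\ref{lem:smolyak} with $q=2/3$ and $T=I$.

Sums of log-convex functions are log-convex, so $u\mapsto\Lambda(\sqrt u)$ is
convex by Assumption~\ref{A2}. Consequently, for $t\in[0,1]^d$ and almost every
$\xi$,
\begin{equation}\label{eq:convex}
\sum_{i:\,t_i>0}t_i^2\,\Lambda(|\xi_i|/t_i)\ge\Lambda(|\xi|)
\qquad\text{if }\sum_it_i^2\ge1 .
\end{equation}
Indeed, the left side is nondecreasing in each $t_i$, and for $\sum t_i^2=1$ the
claim follows from Jensen's inequality and the monotonicity of $\Lambda$. Now
$\beta\notin A$ means $\sum_i\vartheta_{\beta_i}^2\ge1$. So
Lemma~\ref{lem:smolyak}, \eqref{eq:filter} and \eqref{eq:convex} give
$|F(i\xi)|\le Ce^{-\Lambda(|\xi|)}$, and $\Err(F)\le CD=o(I^d)$. By
\eqref{eq:near}, $\N_x\le(v_{2/3,J}/p_\eta+o(1))I^d$ at near points.

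For far points, take $w$ and $B$ from Lemma~\ref{lem:filter} with
$\Psi=\Lambda$, $n=\lceil M\rceil$ and $h=\eta$. The function $B(z)B(-z)$ is the
residual of a weight $w^\circ\in L^2[-\eta,\eta]$. On the imaginary axis it
equals $|B|^2$, while $|E_1|=1$ there. Hence
\[
\|w^\circ\|_2^2=I\,\bigl\||E_1|^2-|B(I\,\cdot)|^2\bigr\|^2
\le CI\,\|B(I\,\cdot)-E_1\|^2=o(I).
\]
So $w^\circ\otimes w^{\otimes(d-1)}$ has squared norm $o(I^d)$. As in
\eqref{eq:tensor}, its error is at most $CD$. Thus $\N_x=o(I^d)$ uniformly over
far points. Letting $J\to\infty$ and $\eta\to0$ gives
$\limsup\N_\infty/I^d\le v_{2/3}/p_*$.

\medskip\noindent\emph{Lower bound in (i).}
We may assume $p(0)=p_*$. Let $W$ be optimal at $x=0$. By
Theorem~\ref{thm:order}, $I^{-d}W(\cdot/I)$ is bounded in $L^2(\R_+^d)$. Pass to
a subsequence along which $\N_0/I^d$ tends to its lower limit and these
functions converge weakly to some $V$. Weak lower semicontinuity on bounded sets
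gives $\lim\N_0/I^d\ge\|V\|_2^2/p_*$. It suffices to prove
$\|V\|_2^2\ge v_{2/3}$.

For $z\in(0,\infty)^d$ we have $F(Iz)\to F_\infty(z)\coloneqq1-\Lap V(z)$. By
Fatou's lemma, $\liminf Z(\theta)/I^d<\infty$ for almost every $\theta$. By
\eqref{eq:conc}, $2\int_0^\infty\Pi_{It}\Lambda\to1/t$. So \eqref{eq:slice}
yields, for almost every unit vector $\theta$ with positive entries,
\[
|F_\infty(t\theta)|\le(1+C_\theta t^{-1/2})^d\,e^{-1/t},\qquad t>0 .
\]
Put $u=1-\U V$ on $\R_+^d$ and $a(y)=(\sum_iy_i^{-2})^{-1/2}$. By
\eqref{eq:hankel}, $\Lap u(y)=(y_1\cdots y_d)^{-1}F_\infty(1/y_1,\dots,1/y_d)$.
Thus, for almost every $y\in(0,\infty)^d$,
\[
|\Lap u(ty)|\le C_y\,e^{-t\,a(y)},\qquad t\ge1 .
\]
We turn this decay into vanishing with Phragm\'en's discontinuous factor. For
such $y$ and $\tau<a(y)$,
\[
\int\Bigl(1-\exp\bigl(-e^{t(\tau-s\cdot y)}\bigr)\Bigr)u(s)\,ds
=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{jt\tau}\Lap u(jty)\longrightarrow0
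\qquad(t\to\infty).
\]
The integrand is dominated by $e^{\tau-s\cdot y}|u(s)|$, so
$\int_{s\cdot y<\tau}u\,ds=0$. By continuity this holds for all
$y\in(0,\infty)^d$ and $\tau<a(y)$. For a multi-index $\alpha$, integrate
$|\alpha|+1$ times in $\tau$ and then apply $\partial_y^\alpha$. This gives
\[
\int s^\alpha\,(\tau-s\cdot y)_+\,u(s)\,ds=0 .
\]
A compactly supported integrable function whose moments all vanish is zero.
Hence, for every $y$, $u=0$ almost everywhere on $\{s\cdot y<a(y)\}$.

If $s\in(0,\infty)^d$ satisfies $\sum_is_i^{2/3}<1$, the choice $y_i=s_i^{-1/3}$
gives $s\cdot y<1<a(y)$. So $\U V=1$ almost everywhere on
$\{\sum_is_i^{2/3}<1\}$. Since $\U$ is unitary, $\|V\|_2^2\ge v_{2/3}$.

\medskip\noindent\emph{Upper bound in (ii).}
Put $n=\lceil(1+\varepsilon)M\rceil$, $h=1-2\eta$ and $T=n^2/h$. For near
points let $W_1$ be the weight of Lemma~\ref{lem:smolyak} with $q=\frac12$ and
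\begin{equation}\label{eq:nj}
w_j=\kappa_{n_j,h},\qquad n_j=\lceil n\sqrt{j/J}\,\rceil .
\end{equation}
The lemma applies by \eqref{eq:MH}. If $\beta\notin A$, then
$\sum_in_{\beta_i}\ge n$. For far points let
$W_1=\kappa^\circ_{n,\eta/2}\otimes\kappa_{n,\eta/2}^{\otimes(d-1)}$. In both
cases the residual $F_1$ vanishes to order at least $n$ at the origin, and
$T^{-d}W_1(\cdot/T)$ converges in $L^2$. The squared norm of the limit is
$v_{1/2,J}$ for near points and, by \eqref{eq:leg}, zero for far points.

A second factor handles the frequencies above $\delta M$. Apply
Lemma~\ref{lem:filter} on $[0,\eta/2]$ to $\Psi=\Lambda(\max\{\cdot,\delta M\})$
with the integer
\[
\lfloor\Lambda(\delta M)\rfloor+1\le1+\frac{\pi I}{2\delta M}=o(M).
\]
The $d$-fold tensor power $W_2$ of the resulting weight has
$\|W_2\|_2^2=o(T^d)$. As in \eqref{eq:tensor}, its residual satisfies
$|F_2(i\xi)|\le Ce^{-\Psi(|\xi|)}$. The weight $W=W_1+W_2-W_1*W_2$ is supported
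in $\X-x$ and has residual $F_1F_2$.

If functions $f$ on $i\R^d$ are uniformly bounded and $\|f\|^2=o(T^d)$, then
$\|fF_1\|^2=o(T^d)$. Indeed, after dilation by $T$, $f$ is bounded and tends to
zero in $L^2$, while $1-F_1$ converges in $L^2$. The choice $f=\Lap W_2$ gives
$\|W-W_1\|_2^2=o(T^d)$. The choice $f(i\xi)=\sqrt{S(|\xi|)}$ shows that the
region $|\xi|>\delta M$ contributes $o(T^d)$ to $\Err(F_1F_2)$.

Let $r=|\xi|\le\delta M$ and $e\sqrt d\,\delta\le1$. Taylor's formula and
\eqref{eq:M} give
\[
|F_1(i\xi)|\sqrt{G(r)}\le\|W_1\|_1\frac{(\sqrt d\,r)^n}{n!}\Bigl(\frac{eM}r\Bigr)^M
\le CM^d\Bigl(e^2\sqrt d\,\bigl(e\sqrt d\,\delta\bigr)^\varepsilon\Bigr)^M .
\]
For small $\delta=\delta(\varepsilon,d)$ this is at most $CM^d2^{-M}$. So
$\Err(F_1F_2)=o(T^d)$, and \eqref{eq:near} yields
\[
\limsup\frac{\N_\infty}{M^{2d}}\le
\frac{(1+\varepsilon)^{2d}}{(1-2\eta)^d}\,\frac{v_{1/2,J}}{p_\eta}.
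\]
Let $J\to\infty$ and $\varepsilon,\eta\to0$.

\medskip\noindent\emph{Lower bound in (ii).}
Again let $p(0)=p_*$. Take $\varepsilon<\frac12$, $J\ge(d/\varepsilon)^2$,
$n=\lceil(1-2\varepsilon)M\rceil$ and $h=1$. Let $Q$ be the weight of
Lemma~\ref{lem:smolyak} built from \eqref{eq:nj} with $q=\frac12$. On the cube it
is a polynomial of total degree at most $n(1+dJ^{-1/2})$, which is eventually
below $(1-\varepsilon)M$. It is the reproducing kernel at $0$ of a span of tensor
Legendre polynomials, so $Q(0)=\|Q\|_2^2\sim v_{1/2,J}\,n^{2d}$. Its mass
concentrates at the origin, so $\|Q\|_{L^2(P)}^2\sim p_*\|Q\|_2^2$.
Lemma~\ref{lem:poly} gives
\[
\liminf\frac{\N_0}{M^{2d}}\ge
\frac{(1-2\varepsilon)^{2d}}{1+\varepsilon}\,\frac{v_{1/2,J}}{p_*}.
\]
Let $J\to\infty$ and then $\varepsilon\to0$.

\medskip\noindent\emph{Case (iii).}
The ball $\{G>\varepsilon\}$ has volume at most $CI^d=o(D)$. The weight of
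Proposition~\ref{prop:cone} has $\|W\|_2^2=o(D)$ and $|F|^2G\le C$. Outside the
ball, $|F|\sqrt G\le\sqrt{(1+\varepsilon)S}+\sqrt\varepsilon\,|1-F|$. Hence
$\N_\infty\le(1+\varepsilon+o(1))D$. Conversely, outside the ball every residual
satisfies
\[
p_{\max}^{-1}|1-F|^2+G|F|^2\ge\frac G{1+p_{\max}G}\ge\frac S{1+p_{\max}\varepsilon}.
\]
So $\N_x\ge(1-o(1))D/(1+p_{\max}\varepsilon)$ by \eqref{eq:var}. Let
$\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For a fixed kernel, $r^dg(r)$ is bounded, so $M=\mathcal O(L)$. For the Mat\'ern
kernel, $g(r)$ is comparable to $(1+r)^{-2\nu-d}$. Then $D$, $H$ and $I^d$ are
all of order $\lambda^{-d/(2\nu+d)}$. If $-\ln g(r)$ is of order $r^\alpha$ at
infinity, splitting the integrals where $g=\lambda$ shows that $D$, $H$ and $I$
have the orders $L^{d/\alpha}$, $L^{1+d/\alpha}$ and $L^{1+1/\alpha}$. This covers
the inverse multiquadric $(1+|x-y|^2)^{-\beta}$ with $\alpha=1$, because its
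density is a multiple of $r^{\beta-d/2}K_{\beta-d/2}(r)$. For
$g(r)=\exp(-r^\alpha)$,
\[
I\sim\frac1\pi\int_0^{L^{1/\alpha}}(L-r^\alpha)\,dr
=\frac{\alpha\,L^{1+1/\alpha}}{\pi(1+\alpha)},
\]
and Theorem~\ref{thm:const}(i) applies if $\alpha<1$.

For the Gaussian, $G(r)=\exp(\ell-\sigma^2r^2/4)$. So
$I\sim4\ell^{3/2}/(3\pi\sigma)$, $D\asymp(\sqrt\ell/\sigma)^d=o(I^d)$,
$H\asymp\ell D$, and eventually $M\le\ell$. If $\sigma^2\ell\to0$, then
$M^2=o(I)$ and Theorem~\ref{thm:const}(i) applies. Let $\sigma^2\ell\to\infty$.
For $\sigma^2t\ge4$,
\[
\max_{0<r\le t}\Bigl(\tfrac12\ln G(r)-t\ln\frac{et}r\Bigr)
=\frac12\Bigl(\ell-3t-t\ln\frac{\sigma^2t}4\Bigr).
\]
At $t=\beta\ell/\ln(\sigma^2\ell)$ with $\beta>0$ fixed, this equals
$(1-\beta+o(1))\ell/2$. As $0\le\Lambda-\frac12(\ln G)_+\le\frac12\ln2$, we get
$M\sim\ell/\ln(\sigma^2\ell)\to\infty$. Then $I=o(M^2)$, and
Theorem~\ref{thm:const}(ii) applies. With Theorem~\ref{thm:order}, this proves
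(i) and (iii).

If $g$ decays exponentially, then $I=\mathcal O(L^2)$ and
$D\le H=\mathcal O(L^{d+1})$, which gives the upper bounds in (ii). Conversely,
$\N_\infty=\mathcal O(L^{2d})$ on a domain with a corner implies
$I=\mathcal O(L^2)$. For large $r$ with $g(r)>0$ choose $\lambda=g(r)^2$. Then
$L=2\ln(1/g(r))$ and $I\ge rL/(2\pi)$. So $r=\mathcal O(\ln(1/g(r)))$, which is
exponential decay.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The variation of $\phi^{(s)}$ on $(0,t]$ is $\mathcal O(t^{1/4})$. Hence
$\phi(t)=Q(t)+\mathcal O(t^{s+1/4})$ with a polynomial $Q$ of degree at most $s$.
Let $h\le\frac12$. After reflections, $[0,h]^d\subset\X-x$. Put
$W=\kappa_{s+1,h}^{\otimes d}$ and $\mu=\delta_0-W\,dy$. By \eqref{eq:leg},
$\|W\|_2^2=\mathcal O(h^{-d})$ and $\|W\|_1=\mathcal O(1)$.

Every monomial $y^\alpha z^\beta$ of $Q(|y-z|^2/d)$ has $|\alpha|\le s$ or
$|\beta|\le s$, so $\mu\otimes\mu$ annihilates it. Therefore \eqref{eq:var0}
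gives, uniformly in $x$,
\[
\N_x\le\frac{\|W\|_2^2}{p_{\min}}+\frac1\lambda\iint k\,d\mu\,d\mu
=\mathcal O\bigl(h^{-d}+\lambda^{-1}h^{2s+1/2}\bigr).
\]
Choose $h=\lambda^{1/(2s+d+1/2)}$.

For sharpness, take a Mat\'ern kernel with $s+\frac14<\nu<s+1$. Its outer
function is $\phi_1(t)+t^\nu\phi_2(t)$ with entire $\phi_1$ and $\phi_2$. So it
satisfies our hypothesis and the variation condition of \cite{Dommel}. By
Proposition~\ref{prop:ex} its exponent is $d/(2\nu+d)$, which tends to
$d/(2s+d+\frac12)$ as $\nu\downarrow s+\frac14$.
\end{proof}

\end{document}
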